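\documentclass[10pt, a4paper]{article}
\usepackage{amsfonts, amssymb, amsmath, amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Was}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}

\title{A necessary and sufficient condition for the concentration of Gaussian random fields conditioned on a quadratic form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Introduction}
The intensity of a smoothed laser beam and the helicity of a random flow are quadratic forms of a field that is often modelled as Gaussian. The rare realizations in which such a form $\Q$ exceeds a high level $u$ can dominate an amplification process, so one would like to know what they look like.

Sharma \cite{Sharma} and Mounaix \cite{Mounaix} answered this question for a fixed zero mean field with covariance $\hat C$ and a fixed form $\Q=\langle\varphi|\hat O|\varphi\rangle$. Suppose that $\hat C$ and $\hat M=\hat C^{1/2}\hat O\hat C^{1/2}$ are trace class and that $\hat M$ has a positive eigenvalue. Then, as $u\to\infty$, the field concentrates in $L^2$ onto the modes of the largest eigenvalue. Mounaix and Collet \cite{MC} had treated $\hat O=1$, and had also obtained the uniform norm when $\langle x|\hat C^{1/2}|x\rangle$ is bounded. The estimates in these proofs degenerate when the gap below the largest eigenvalue closes. As noted in \cite{MC}, this is what happens in a large system.

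Large systems have been studied for $\hat O=1$. Mounaix, Majumdar and Banerjee \cite{MMB} derived a criterion for Bose--Einstein condensation of the field in the thermodynamic limit at fixed intensity. For the closely related spherical model, Lukkarinen \cite{Luk} proved that the field is close in Wasserstein distance to a few condensate modes plus an independent Gaussian field. His theorem uses the $\ell^2$ norm and requires a supercritical density and a large relative gap between the two groups of modes. Aru and Korzhenkova \cite{AK} study the same model as a conditioned free field.

In this paper we prove estimates with absolute constants. They hold for every zero mean Gaussian field in a separable Banach space, every Hilbert--Schmidt $\hat M\neq0$ of any signature, and every level $u$ with $\Prob(\Q>u)>0$. The norm of the conditioned field is shown to be comparable, from above and from below, to the mean norm of one explicit Gaussian field. This gives a necessary and sufficient condition for concentration, in which the field, the form, the level and the norm may all vary together. For $u>\E\Q$ we also show that all but $n$ modes can be replaced by independent Gaussian ones, with relative error $O(n^{-1/4})$ in the $1$-Wasserstein distance. No gap or supercriticality is assumed.

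The comparison field is the classical exponential tilt. Its use in conditional limit theorems is standard; see \cite{DF} for blocks of identically distributed coordinates. For the occupation numbers of the ideal Bose gas, a one-sided comparison with an absolute constant appears in the appendix of \cite{DSY}. The difficulty here is that a norm involves all the modes at once, and on all the modes the conditioned and tilted laws can be nearly singular. We average over a one-parameter family of rescalings, an idea from the stratification method \cite{DLS}, and integrate by parts as in Malliavin calculus. Both steps are made uniform by a one-sided negative moment bound for the gradient of the form (Lemma \ref{flow}). Related density bounds for positive forms are given in \cite{BNU}.

Section 1 contains the definitions and three propositions, which are proved in Appendices A to C. Section 2 recovers the theorem of \cite{Sharma,Mounaix}, now in any norm and with its exact rate. Sections 3 and 4 treat the intensity of a field and the total helicity of a flow in a large periodic box, for compactly supported spectra with a quadratic maximum. The calculations for these two sections are in Appendix D.

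\begin{abstract}
\noindent
We consider a zero mean Gaussian field in a separable Banach space, conditioned on the event that a Hilbert--Schmidt quadratic form exceeds a level $u$. Whenever this event has positive probability, the norm of the field obeys Gaussian concentration and a linear small ball bound, with absolute constants, relative to the exponentially tilted field. Consequently, along any sequence of such problems, one part of the field is negligible with respect to another if and only if the ratio of two Gaussian expectations tends to zero. Above the mean of the form, the conditioned field equals $n$ modes plus independent Gaussian noise, up to a relative $1$-Wasserstein error $O(n^{-1/4})$. Earlier concentration theorems for general forms gave sufficient conditions for one fixed field, in $L^2$, as $u\to\infty$.
\end{abstract}

\tableofcontents

\section{Definitions and propositions}
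\subsection{Gaussian vector field and Karhunen--Lo\`eve expansion}
Let $\varphi$ be a zero mean real Gaussian vector field with covariance $\hat C$, and let $\hat O$ be symmetric. Write $\lambda_i$ and $|\lambda_i\rangle$ for the eigenvalues and eigenvectors of $\hat M$, and put $e_i=\hat C^{1/2}|\lambda_i\rangle$. As in \cite{Sharma,Mounaix},
\begin{equation}\label{KL}
\varphi=\sum_i t_ie_i,\qquad \Q=q+\sum_i\lambda_i(t_i^2-1),
\end{equation}
where the $t_i$ are independent standard real Gaussian variables and $q=\E\Q$.

We take \eqref{KL} as our definition. The index set is finite or countable, $q$ is real, and $0<\sum_i\lambda_i^2<\infty$. This includes Wick ordered forms. A \emph{field} is any series $\sum_it_ie_i$ that converges almost surely in a separable real Banach space $(B,\|\cdot\|)$. The vectors $e_i$ may be dependent or zero, so subseries and bounded linear images of a field are fields. By the It\^o--Nisio theorem, a Gaussian field with continuous paths on a compact set is a field for the uniform norm. Complex fields are covered by splitting each complex coefficient into its real and imaginary parts: a complex mode $(\lambda,e)$ gives the real modes $(\lambda/2,e/\sqrt2)$ and $(\lambda/2,\mathrm{i}e/\sqrt2)$.

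We fix $u$ with $\Prob(\Q>u)>0$, and write $\Prob_u$ and $\E_u$ for conditioning on $\Q>u$. The letters $C,c$ denote positive \emph{absolute} constants, which may change from line to line.

\subsection{The tilted field}
If $u\le q$, let $\beta=0$. If $u>q$, let $\beta>0$ be the solution of
\begin{equation}\label{saddle}
\sum_i\frac{\beta\lambda_i^2}{1-\beta\lambda_i}=u-q,\qquad \beta\lambda_i<1\ \text{ for all } i.
\end{equation}
The left side is continuous and strictly increasing in $\beta$. Its supremum is infinite if some $\lambda_i$ is positive. Otherwise its supremum is $\sum_i|\lambda_i|$, which exceeds $u-q$ because $\Prob(\Q>u)>0$. Hence $\beta$ exists and is unique.

Let $\xi=(\xi_i)$ be another standard Gaussian sequence, independent of $(t_i)$. Define
\begin{equation}
\sigma_i=(1-\beta\lambda_i)^{-1/2},\qquad \psi=\sum_i\sigma_i\xi_ie_i .
\end{equation}
In operator notation, $\psi$ has covariance $\hat C^{1/2}(1-\beta\hat M)^{-1}\hat C^{1/2}$. Its mean norm and its largest standard deviation are
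\[
m=m(\varphi)=\E\|\psi\|,\qquad w=\sup_{\ell\in B^*,\ \|\ell\|\le1}\big(\E\,\ell(\psi)^2\big)^{1/2}\le\sqrt{\pi/2}\;m .
\]
For $u>q$ we also put
\begin{equation}\label{defa}
s=\Big(\sum_i(\sigma_i^2-1)^2\Big)^{1/2},\qquad a_i=\frac{\sigma_i^2-1}{s},\qquad\text{so that}\quad \sum_ia_i^2=1,\quad a_i\ge-\frac1s .
\end{equation}
For $u\le q$ we put $s=0$. Finally, let $s_0=1024$.

\subsection{The problem}
Split the field as $\varphi=\bar\varphi+\delta\varphi$. In \cite{Sharma,Mounaix}, $\bar\varphi$ is the sum over the modes of the largest eigenvalue $\lambda_1>0$, but any other linear splitting is allowed here. How large is $\|\delta\varphi\|/\|\bar\varphi\|$ under $\Prob_u$, and exactly when is it small?

\subsection{Proposition 1}
The first proposition compares the conditioned and tilted fields.

\medskip
\textit{For every field, every $1$-Lipschitz function $F:B\to\mathbb{R}$ and every $r>0$,}
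\begin{equation}\label{conc}
\Prob_u\big(|F(\varphi)-\E F(\psi)|>rw\big)\le Ce^{-cr^2}.
\end{equation}
\textit{If $m>0$, then for every $\epsilon>0$,}
\begin{equation}\label{small}
\Prob_u\big(\|\varphi\|\le\epsilon m\big)\le C\epsilon .
\end{equation}
\textit{In particular,}
\begin{equation}\label{mom}
cm\le\E_u\|\varphi\|\le\big(\E_u\|\varphi\|^2\big)^{1/2}\le Cm .
\end{equation}

A field consisting of a single mode with $\lambda_i=0$ shows that \eqref{conc} and \eqref{small} are optimal up to the constants.

\subsection{Proposition 2}
The second proposition answers the question of Section 1.3.

\medskip
\textit{Let $\delta\varphi$ and $\bar\varphi$ be any two nonzero fields built on the same $t_i$, possibly in different Banach spaces. Put $\rho=m(\delta\varphi)/m(\bar\varphi)$. Then for every $r\ge2$,}
\begin{equation}\label{ratio}
\Prob_u\Big(\frac{\rho}{r}\le\frac{\|\delta\varphi\|}{\|\bar\varphi\|}\le r\rho\Big)\ge1-\frac{C\sqrt{\log r}}{r}.
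\end{equation}
\textit{Consequently, along any sequence of fields, forms, levels and norms,}
\begin{equation}\label{iff}
\Prob_u\big(\|\delta\varphi\|>\epsilon\|\bar\varphi\|\big)\to0\ \textit{ for every }\epsilon>0\qquad\Longleftrightarrow\qquad\rho\to0 .
\end{equation}

In a Hilbert space, $m^2$ is within an absolute factor of $\sum_i\sigma_i^2\|e_i\|^2$. For the $L^2$ norm and the splitting of \cite{Sharma,Mounaix}, the condition therefore reads
\[
\frac{1-\beta\lambda_1}{\sum_{\lambda_i=\lambda_1}\langle\lambda_i|\hat C|\lambda_i\rangle}\ \sum_{\lambda_i\ne\lambda_1}\frac{\langle\lambda_i|\hat C|\lambda_i\rangle}{1-\beta\lambda_i}\longrightarrow0 .
\]

\subsection{Proposition 3}
The third proposition describes the conditioned law to any prescribed accuracy. For a set $J$ of modes, let
\[
\varphi^J=\sum_{i\in J}t_ie_i+\sum_{i\notin J}\sigma_i\xi_ie_i,\qquad D_J=\E\Big\|\sum_{i\notin J}a_i\sigma_i\xi_ie_i\Big\|,
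\]
where $(t_i)$ has its conditional law. Let $\Was$ be the $1$-Wasserstein distance between laws on $B$, that is, the supremum of the difference of expectations over $1$-Lipschitz functions.

\medskip
\textit{Let $u>q$. For every field and every $J$, under $\Prob_u$,}
\begin{equation}\label{fact}
\Was(\varphi,\varphi^J)\le C\sqrt{mD_J}\le Cm\,\sup_{i\notin J}|a_i|^{1/2}.
\end{equation}
\textit{In particular, if $J$ consists of the $n$ modes with the largest $|a_i|$, then}
\begin{equation}\label{nmodes}
\Was(\varphi,\varphi^J)\le C\,m\,(n+1)^{-1/4}.
\end{equation}
\textit{If $s\ge s_0$, the stronger bound}
\begin{equation}\label{fine}
\Was(\varphi,\varphi^J)\le C\sqrt{D_\emptyset D_J}
\end{equation}
\textit{holds, and in particular $\Was(\varphi,\psi)\le CD_\emptyset$.}

\medskip
The set $J$ in \eqref{nmodes} does not depend on the norm. When $s\ge s_0$, the proofs also give all three propositions for conditioning on $u<\Q<u'$, uniformly in $u'>u$.

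\section{Application: recovering the theorem of Sharma and Mounaix}
Fix the field and the form. Suppose that the largest eigenvalue is positive, and label its modes so that $\lambda_1=\dots=\lambda_{g_1}$. Let $\bar\varphi=\sum_{i\le g_1}t_ie_i$ and $\delta\varphi=\varphi-\bar\varphi$. Assume that $e_1,\dots,e_{g_1}$ are linearly independent. This is automatic for $e_i=\hat C^{1/2}|\lambda_i\rangle$, because $\hat M$ vanishes on the kernel of $\hat C^{1/2}$. Put
\[
\delta\varphi_\infty=\sum_{i>g_1}(1-\lambda_i/\lambda_1)^{-1/2}\xi_ie_i .
\]
For $\lambda_i>0$ these variances already occur in the upper bounds of \cite{Sharma,Mounaix}. In the applications, $K$ and the constants in $O(\cdot)$ and $\asymp$ may depend on the fixed data.

\begin{corollary}\label{fixed}
Under $\Prob_u$, as $u\to\infty$:
\begin{enumerate}
\item[(i)] $\Was(\delta\varphi,\delta\varphi_\infty)=O(1/u)$;
\item[(ii)] $\sqrt{u/\lambda_1}\,\|\delta\varphi\|/\|\bar\varphi\|$ converges in law to $\|\delta\varphi_\infty\|/\|\sum_{i\le g_1}\theta_ie_i\|$, where $\theta$ is uniform on the unit sphere of $\mathbb{R}^{g_1}$ and independent of $\delta\varphi_\infty$;
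\item[(iii)] $\Prob_u(\|\delta\varphi\|>\epsilon\|\bar\varphi\|)\le Ke^{-\epsilon^2u/K}$ for all $0<\epsilon\le1$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $i>g_1$ the $\sigma_i$ are bounded uniformly in $\beta<1/\lambda_1$. Thus \eqref{saddle} gives $g_1\lambda_1\sigma_1^2=u+O(1)$. It follows that
\[
\beta=\lambda_1^{-1}+O(1/u),\qquad s\asymp u,\qquad a_1\to g_1^{-1/2},\qquad \sum_{i>g_1}a_i^2=O(u^{-2}).
\]
Apply \eqref{fine} to $\delta\varphi$ with $J=\emptyset$. By the contraction principle (recalled in Appendix A), $D_\emptyset=O(1/u)$. Also $\sigma_i=(1-\lambda_i/\lambda_1)^{-1/2}+O(1/u)$ uniformly in $i>g_1$. This proves (i).

For the rest we use the notation of Appendix A. With $y_i=t_i/\sigma_i$, write
\[
X(y)=a_1\Big(\sum_{i\le g_1}y_i^2-g_1\Big)+X'(y).
\]
We have $|X'(T_\tau\xi)|\le|X'(\xi)|+\sum_{i>g_1}a_i^2\xi_i^2$. Both Gaussian quadratic forms on the right have $L^2$ norm $O(1/u)$, and so have exponential tails on that scale. By \eqref{transfer}, $\Prob_u(|X'|>x)\le Ke^{-ux/K}$. By Lemma \ref{flow} and \eqref{Z}, $\Prob_u(X>x)\le Ce^{-sx/2}$. Since $X>0$, it follows that $\lambda_1u^{-1}\sum_{i\le g_1}t_i^2\to1$ in probability. By rotation invariance, the direction of $(t_1,\dots,t_{g_1})$ is uniform and independent of the other modes. Together with (i), this proves (ii).

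The bound on $X'$ and the inequality $X>0$ also give $\sum_{i\le g_1}y_i^2\ge g_1/2$, hence $\|\bar\varphi\|\ge\sqrt u/K$, except with probability $Ke^{-u/K}$. By \eqref{conc}, $\Prob_u(\|\delta\varphi\|>x)\le Ke^{-x^2/K}$. This proves (iii).
\end{proof}

For $B=L^2$, part (iii) contains Propositions 1 and 2 of \cite{Sharma} and Proposition 1 of \cite{Mounaix}. For a continuous field on a compact set, part (i) gives the uniform concentration of \cite{MC} without the hypothesis on $\hat C^{1/2}$.

\section{Application: intensity of a field in a large box}
Let $\varphi$ be the real field on the torus $(\mathbb{R}/L\mathbb{Z})^d$ with covariance $L^{-d}\sum_kS(k)e^{\mathrm{i}k\cdot(x-x')}$, where $k\in(2\pi/L)\mathbb{Z}^d$. We assume that $S:\mathbb{R}^d\to[0,1]$ is fixed, even and compactly supported, with
\[
1-S(k)\asymp\min(|k|^2,1).
\]
We condition on $\int\varphi^2>IL^d$. The fundamental mode $\bar\varphi$ is the spatial average of $\varphi$, and the gap is of order $L^{-2}$.

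\begin{corollary}\label{box}
Let $L\to\infty$, with $I=I(L)>0$ arbitrary. Then $\|\varphi-\bar\varphi\|/\|\bar\varphi\|\to0$ in conditional probability if and only if $I/I_L\to\infty$, where $I_L$ is given by
\[
\begin{array}{l|ccc}
 & d=1 & d=2 & d\ge3\\ \hline
L^2\text{ norm} & L & \log L & 1\\
\text{uniform norm} & L & (\log L)^2 & \log L
\end{array}
\]
\end{corollary}

For $d\ge2$ there is thus a range of intensities in which the field concentrates in $L^2$ but not uniformly. By Corollary \ref{fixed}, this cannot be seen with a fixed continuous field.

\section{Application: total helicity of a random flow}
The real incompressible flows with zero spatial average on $(\mathbb{R}/L\mathbb{Z})^3$ have an orthonormal basis $b_{k,\pm}$, $k\in(2\pi/L)\mathbb{Z}^3\setminus\{0\}$, with $\nabla\times b_{k,\pm}=\pm|k|b_{k,\pm}$. Consider
\[
v=\sum_{k,\pm}\sqrt{S(|k|)}\;t_{k,\pm}b_{k,\pm},\qquad \Q=\int v\cdot(\nabla\times v),
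\]
where $S\ge0$ is fixed, bounded and compactly supported. The eigenvalues are $\pm\lambda(|k|)$, with $\lambda(r)=rS(r)$. We assume that for some $k_0>0$,
\[
\lambda(k_0)-\lambda(r)\asymp\min\big((r-k_0)^2,1\big)\qquad(r\ge0).
\]
The form is indefinite, and the gap and degeneracy of its largest eigenvalue depend on the lattice points near a sphere. Put $d_L=\min_k\big||k|-k_0\big|\le2\pi/L$.

\begin{corollary}\label{hel}
There are $L_0$ and $K$, depending only on $S$, with the following property. For all $L\ge L_0$, $H\ge1$ and $r\ge2$, conditionally on $\Q>HL^3$,
\[
\frac{H^{-1/2}+d_L}{Kr}\le\frac{\|\nabla\times v-k_0v\|_2}{\|v\|_2}\le Kr\,(H^{-1/2}+d_L)
\]
with probability at least $1-C\sqrt{\log r}/r$.
\end{corollary}

As $L\to\infty$, the flow therefore satisfies the Beltrami equation $\nabla\times v=k_0v$ with vanishing relative error if and only if the helicity density $H$ diverges. It may diverge arbitrarily slowly.

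\section{Conclusions and perspectives}
To decide whether a zero mean Gaussian field concentrates under a quadratic constraint, it suffices to solve the scalar equation \eqref{saddle} and compare two Gaussian expectations. Their ratio also gives the size of the remainder, up to absolute constants.

We have not treated fields with a nonzero mean, or several simultaneous constraints such as energy and helicity. We do not know whether the exponent $1/4$ in \eqref{nmodes} is optimal.

\appendix
\section{Proof of proposition 1}
We use three standard facts \cite{LT}. The \emph{contraction principle} states that $\E\|\sum_ic_i\varepsilon_ix_i\|\le\sup_i|c_i|\,\E\|\sum_i\varepsilon_ix_i\|$ for real $c_i$ and independent symmetric real $\varepsilon_i$. \emph{Gaussian concentration} states that a function of $\xi$ which is $1$-Lipschitz along $\ell^2$ deviates from its mean by more than $r$ with probability at most $2e^{-r^2/2}$. Finally, the $L^p$ norms of the norm of a Gaussian series are equivalent, with constants depending only on $p<\infty$.

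\subsection{Change of measure}
Let $\gamma$ be the law of $\xi$, and let $\mu$ be the law of $y=(t_i/\sigma_i)$ under $\Prob_u$. Write $\psi(y)=\sum_i\sigma_iy_ie_i$, so that $\varphi=\psi(y)$. For a unit vector $a\in\ell^2$ define
\[
X(\xi)=\sum_ia_i(\xi_i^2-1),\qquad W(\xi)=\sum_ia_i^2\xi_i^2 .
\]
Gamma laws are self-decomposable, and this property is preserved by affine maps, convolutions and weak limits. Every self-decomposable law on $\mathbb{R}$ is unimodal \cite{Yam}. Hence $X$ has a unimodal density.

\begin{lemma}\label{lower}
The density of $X$ is at least $6\cdot10^{-4}$ on $[-0.06,0.06]$.
\end{lemma}

\begin{proof}
We have $\E X=0$, $\E X^2=2$ and $\E X^4=12+48\sum_ia_i^4\le60$. By H\"older's inequality, $\E|X|\ge2^{3/2}/\sqrt{60}>0.36$, so $\E X_+>0.18$. Since $\E[X;X>10]\le0.06$, we get $\Prob(0.06<X\le10)\ge0.006$. The density is therefore at least $6\cdot10^{-4}$ at some point to the right of $0.06$. The same holds to the left of $-0.06$, and unimodality finishes the proof.
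\end{proof}

Let $u>q$ and take $a$ from \eqref{defa}. The law of $(\sigma_i\xi_i)$ has density proportional to $e^{\beta\Q/2}$ with respect to the law of $(t_i)$. When $t_i=\sigma_iy_i$, equation \eqref{saddle} and the identity $\beta\lambda_i\sigma_i^2=\sigma_i^2-1$ give $\beta(\Q-u)=sX(y)$. Therefore
\begin{equation}\label{density}
d\mu=Z^{-1}h(X)\,d\gamma,\qquad h(x)=e^{-sx/2}\one_{x>0},\qquad Z=\E h(X).
\end{equation}

If $s<s_0$, Lemma \ref{lower} gives $Z\ge c$, so $\mu\le C\gamma$. This conclusion also holds for $u\le q$, since Lemma \ref{lower} with $a$ proportional to $(\lambda_i)$ gives $\Prob(\Q>q)\ge c$. If $s\ge s_0$, Lemma \ref{lower} gives
\begin{equation}\label{Z}
\int(1+x)^2h(x)\,dx\le C\int_0^{0.06}h(x)\,dx\le CZ .
\end{equation}
Conditioning on $u<\Q<u'$ restricts $h$ to an interval $(0,x')$. This preserves \eqref{Z}, which is the only estimate on $h$ needed for the propositions when $s\ge s_0$.

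\subsection{Averaging over rescalings}
For $0\le\tau\le1/2$ define $(T_\tau\xi)_i=(1-\tau a_i)^{-1/2}\xi_i$. The law of $T_\tau\xi$ is $e^{\tau X/2}\gamma/\Phi(\tau)$, where
\[
\Phi(\tau)=\prod_ie^{-\tau a_i/2}(1-\tau a_i)^{-1/2},\qquad 0\le(\log\Phi)'(\tau)=\frac12\sum_i\frac{\tau a_i^2}{1-\tau a_i}\le\frac12 .
\]
Put $X_\tau=X(T_\tau\xi)=X+\tau\sum_ia_i^2\xi_i^2/(1-\tau a_i)$. With dots denoting derivatives in $\tau$,
\begin{equation}\label{speed}
X_\tau\le X+W,\qquad \dot X_\tau=\sum_i\frac{a_i^2\xi_i^2}{(1-\tau a_i)^2}\ge\frac49W,\qquad|\ddot X_\tau|\le4\dot X_\tau .
\end{equation}

\begin{lemma}\label{flow}
Let $a\in\ell^2$ be any unit vector with $a_i\ge-1/32$ for all $i$, and let $\Omega=\{X\ge-W-1/2\}$. Then
\begin{equation}\label{neg}
\E[W^{-3};\Omega]\le C .
\end{equation}
Let $\zeta\ge0$ vanish on $(-\infty,-1/2)$. Suppose that $0\le G(T_\tau\xi)\le G^*(\xi)$ almost surely for each $\tau\in[0,1/2]$. Then
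\begin{equation}\label{avg}
\E[G\,\zeta(X)]\le C\,\E[G^*W^{-1};\Omega]\int\zeta(x)\,dx .
\end{equation}
In particular, the density of $X$ is at most $C$ almost everywhere on $[-1/2,\infty)$.
\end{lemma}

\begin{proof}
Let $\kappa\ge1$ and $b=3e^{\kappa/16}$. For $x\ge-\kappa/32$ put $z=-x+\min(x^2,|x|)$. Then $|z|\le2|x|$ and $z\le\kappa/16$. By Taylor's formula,
\[
e^z\le1+z+\tfrac12z^2e^{\kappa/16}\le1-x+bx^2 .
\]
Apply this to $x_i=\kappa a_i$, for which $\min(x_i^2,|x_i|)\ge\kappa a_i^2$. We get $e^{x_i}(1-x_i+bx_i^2)\ge e^{\kappa a_i^2}$. By independence and Fatou's lemma,
\[
\E\exp\Big(\frac{\kappa X}2-\frac{b\kappa^2W}2\Big)\le\prod_i\big[e^{x_i}(1-x_i+bx_i^2)\big]^{-1/2}\le e^{-\kappa/2}.
\]
On $\Omega\cap\{W\le\kappa^{-2}e^{-\kappa/16}\}$ the exponent is at least $-\kappa/4-2$. This event therefore has probability at most $e^{2-\kappa/4}$. Summing over integer $\kappa$ gives
\[
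\E[W^{-3};\Omega]\le e^{3/16}+\sum_{\kappa\ge1}(\kappa+1)^6e^{3(\kappa+1)/16}e^{2-\kappa/4}\le C .
\]

For each $\tau$, the change of measure gives
\[
\E[G\,\zeta(X)]=\Phi(\tau)\,\E\big[G(T_\tau\xi)\,\zeta(X_\tau)e^{-\tau X_\tau/2}\big]\le C\,\E[G^*\zeta(X_\tau)].
\]
By \eqref{speed}, $\int_0^{1/2}\zeta(X_\tau)\,d\tau\le\frac9{4W}\one_\Omega\int\zeta$. Integration over $\tau$ proves \eqref{avg}. The density bound is the case $G=G^*=1$.
\end{proof}

If $s\ge s_0$, then $a_i\ge-1/s$ allows us to apply the lemma with $\zeta=h$. By \eqref{Z}, \eqref{neg} and the Cauchy--Schwarz inequality,
\begin{equation}\label{transfer}
\E_\mu G\le C\big(\E(G^*)^2\big)^{1/2}.
\end{equation}

\subsection{Proof of the concentration bound}
The map $y\mapsto\psi(y)$ has norm $w$ from $\ell^2$ to $B$. If $s<s_0$, then \eqref{conc} follows from $\mu\le C\gamma$ and Gaussian concentration.

Let $s\ge s_0$. Since $|(1-x)^{-1/2}-1|\le|x|$ for $|x|\le1/2$, we have
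\[
\|\psi(T_\tau\xi)-\psi(\xi)\|\le w\sqrt W/2 .
\]
If $G$ is the indicator of the event in \eqref{conc}, we may thus take for $G^*$ the indicator of
\[
\{|F(\psi)-\E F(\psi)|>rw/2\}\cup\{\sqrt W>r\}.
\]
The function $\sqrt W$ is $1$-Lipschitz and has mean at most $1$. Both events have probability at most $Ce^{-cr^2}$, and \eqref{transfer} proves \eqref{conc}.

\subsection{Proof of the small ball bound}
\begin{lemma}\label{proj}
If $\Pi$ is an orthogonal projection of $\ell^2$ of rank $j\in\{1,2\}$, then $\mu(|\Pi y|\le\epsilon)\le C\epsilon^j$.
\end{lemma}

\begin{proof}
We may assume $\epsilon\le1$ and, since otherwise $\mu\le C\gamma$, that $s\ge s_0$. Put $P=1-\Pi$, $\nu=\epsilon^2/(1+\epsilon^2)\le1/2$ and $U=P+\sqrt\nu\,\Pi$. Then
\[
\mu(|\Pi y|\le\epsilon)\le\frac{e^{1/2}}Z\,\E\big[e^{-|\Pi\xi|^2/(2\epsilon^2)}h(X)\big]=\frac{e^{1/2}\nu^{j/2}}Z\,\E h(X(U\xi)).
\]
Let $A=\operatorname{diag}(a_i)$ and $\delta=1/1024$, so that $A\ge-\delta$. We have $X(U\xi)=Y-x_0$, where $Y$ is the centred quadratic form of the operator $UAU\ge-\delta$, and
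\[
x_0=(1-\nu)\tr(\Pi A)\ge-2\delta .
\]
By \eqref{Z}, it suffices to bound the density of $Y$ on $[x_0,\infty)$ by an absolute constant. Let $\omega=\|UAU\|_{\rm HS}>0$.

If $\omega\ge1/32$, Lemma \ref{flow} applies to $Y/\omega$ in an eigenbasis of $UAU$. Since $x_0/\omega\ge-1/2$, it gives the required bound.

Suppose that $\omega<1/32$. Then $\|PAP\|_{\rm HS}\le\omega$. For unit vectors $v\in\operatorname{ran}\Pi$ and $z\in\operatorname{ran}P$, the Cauchy--Schwarz inequality for $A+\delta\ge0$ gives
\[
\langle z,Av\rangle^2\le(\omega+\delta)(1+\delta)<1/30 .
\]
Hence $\|PA\Pi\|_{\rm HS}^2\le2/30$. As $\|A\|_{\rm HS}=1$, we obtain $\|\Pi A\Pi\|_{\rm HS}^2\ge1-4/30-\omega^2>0.93^2$. The operator $\Pi A\Pi$ has rank at most two and eigenvalues at least $-\delta$. Thus $\tr(\Pi A)\ge0.93-4\delta>0.9$, and $x_0>0.45>12\omega$.

By Chebyshev's inequality, $\Prob(|Y|\ge x_0/6)\le72\omega^2/x_0^2<1/2$. So $[x_0/6,x_0/2]$ has smaller probability than $(-x_0/6,x_0/6)$, which has the same length. The mode of $Y$ therefore lies below $x_0/2$. By unimodality, the density on $[x_0,\infty)$ is at most $2/x_0<5$.
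\end{proof}

We now prove \eqref{small}, assuming as we may that $\epsilon\le1/8$. The supremum defining $w$ is attained at some $\ell_1$, by weak* sequential compactness and dominated convergence. Write $\ell_1(\varphi)=w\langle v_1,y\rangle$, where $v_1$ is a unit vector of $\ell^2$. If $m\le2w$, then $\|\varphi\|\le\epsilon m$ implies $|\langle v_1,y\rangle|\le2\epsilon$, and Lemma \ref{proj} gives the result.

Let $m>2w$. The vector $x_1=w^{-2}\E[\ell_1(\psi)\psi]$ has norm at most $1$. Consider the field $\varphi'=\varphi-\ell_1(\varphi)x_1$, with tilted field $\psi'$ and parameters $m',w'$. Then $\psi'$ is independent of $\ell_1(\psi)$, and
\[
\|\varphi'\|\le2\|\varphi\|,\qquad m'\ge m-w>m/2,\qquad 0<w'\le w .
\]
Choose $\ell_2$ attaining $w'$, and write $\ell_2(\varphi')=w'\langle v_2,y\rangle$. By the independence, the unit vector $v_2$ is orthogonal to $v_1$. Put $R=m/w'$. The event $\|\varphi\|\le\epsilon m$ implies both
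\[
\langle v_1,y\rangle^2+\langle v_2,y\rangle^2\le5\epsilon^2R^2\qquad\text{and}\qquad m'-\|\varphi'\|>Rw'/4 .
\]
By Lemma \ref{proj} and by \eqref{conc} for $\varphi'$, its probability is at most
\[
C\min\big(\epsilon^2R^2,e^{-cR^2}\big)\le C\epsilon Re^{-cR^2/2}\le C\epsilon .
\]
This proves \eqref{small}. The bounds \eqref{mom} follow from \eqref{conc}, \eqref{small} and $w\le\sqrt{\pi/2}\,m$. \qed

\section{Proof of proposition 2}
For $b\ge1$, Proposition 1 gives
\begin{align*}
\Prob_u\big(\|\delta\varphi\|>r\rho\|\bar\varphi\|\big)&\le\Prob_u\big(\|\delta\varphi\|>b\,m(\delta\varphi)\big)+\Prob_u\big(\|\bar\varphi\|\le(b/r)\,m(\bar\varphi)\big)\\
&\le Ce^{-cb^2}+Cb/r .
\end{align*}
Take $b$ to be a large absolute multiple of $\sqrt{\log r}$. Exchanging the two fields bounds the other tail, and \eqref{ratio} follows.

If $\rho\to0$, apply \eqref{ratio} with $r=\epsilon/\rho$. Conversely, fix an absolute $r_0$ for which the right side of \eqref{ratio} is at least $1/2$. If $\rho\ge\rho_0>0$ along a subsequence, then $\|\delta\varphi\|/\|\bar\varphi\|\ge\rho_0/r_0$ with probability at least $1/2$ along it. This proves \eqref{iff}. \qed

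\section{Proof of proposition 3}
By the contraction principle, $D_J\le D_\emptyset\le m$ and $D_J\le m\sup_{i\notin J}|a_i|$. For the set $J$ in \eqref{nmodes}, this supremum is at most $(n+1)^{-1/2}$. It remains to prove \eqref{fine} for $s\ge s_0$, and the first inequality of \eqref{fact} for $s<s_0$.

Fix a $1$-Lipschitz $F$ and abbreviate $F(\psi(y))$ to $F(y)$. Let $\bar F$ be obtained from $F$ by integrating the coordinates outside $J$ against $\gamma$. We must bound $|\E_\mu(F-\bar F)|$. Put $N(y)=\|\sum_{i\notin J}a_i\sigma_iy_ie_i\|$, so that $\E N=D_J$.

\begin{lemma}\label{cov}
Let $f$ be bounded, with weak derivatives $\partial_if=a_i\xi_iR_i$. Suppose that the $R_i$ are bounded and depend only on the squares of the coordinates. Then
\[
|\E[f\,(F-\bar F)]|\le\E\big[N\sup_i|R_i|\big].
\]
\end{lemma}

\begin{proof}
Let $J'$ be a finite set disjoint from $J$, and let $\E_{J'}$ integrate its coordinates. In these coordinates we use the Gaussian covariance identity \cite{HPS}
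\[
\operatorname{Cov}(F,f)=\int_0^1\E\big\langle\nabla F(\alpha\xi+\sqrt{1-\alpha^2}\,\xi'),\nabla f(\xi)\big\rangle\,d\alpha,
\]
where $\xi'$ is an independent copy of $\xi$. The Lipschitz property gives $|\langle\nabla F,z\rangle|\le\|\sum_{i\in J'}\sigma_iz_ie_i\|$ almost everywhere, for all $z$. Hence
\[
|\E[f\,(F-\E_{J'}F)]|\le\E\Big\|\sum_{i\in J'}R_ia_i\sigma_i\xi_ie_i\Big\|\le\E\big[N\sup_i|R_i|\big].
\]
The last step is the contraction principle for the signs of the $\xi_i$, given their moduli. As $J'$ increases to the complement of $J$, $\E_{J'}F\to\bar F$ in $L^1$, because the series $\psi$ converges in $L^1(B)$.
\end{proof}

\subsection{Proof when $s\ge s_0$}
Let $0<\eta\le1/2$. Choose a smooth probability density $\chi$ supported in $(0,\eta)$, with $\chi+|\chi'|\le C\eta^{-2}$. Draw $y$ from $\mu$ and, independently, $\tau$ from $\chi$. By the change of measure in Appendix A.2, $T_\tau^{-1}y$ has the following density with respect to $\gamma$:
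\[
f=\frac1Z\int\chi(\tau)\Phi(\tau)h_\tau(X_\tau)\,d\tau,\qquad h_\tau(x)=h(x)e^{-\tau x/2}.
\]
We have $y_i-(T_\tau^{-1}y)_i=(1-\sqrt{1-\tau a_i})\,y_i$, and the factor has modulus at most $\eta|a_i|$. For each $\tau$, apply \eqref{mom} and the contraction principle to the field with these factors, and to its part in $J$. This yields
\begin{equation}\label{move}
\big|\E_\mu(F-\bar F)-\E[f\,(F-\bar F)]\big|\le C\eta D_\emptyset .
\end{equation}

For the moment, replace $h$ in the definition of $f$ by a smooth nonnegative function with compact support in $(0,\infty)$, keeping $Z$ unchanged. We have
\[
\partial_iX_\tau=\frac{2a_i\xi_i}{1-\tau a_i},\qquad h_\tau'(X_\tau)\,\dot X_\tau=\Big(\frac{d}{d\tau}+\frac{X_\tau}2\Big)\big[h_\tau(X_\tau)\big].
\]
Thus $\partial_if=a_i\xi_iR_i$, with $R_i$ bounded and depending only on the squares. Integration by parts in $\tau$ gives
\[
R_i=\frac1Z\int\Big(\frac{X_\tau}2\Gamma_i-\dot\Gamma_i\Big)h_\tau(X_\tau)\,d\tau,\qquad\Gamma_i=\frac{2\chi(\tau)\Phi(\tau)}{(1-\tau a_i)\dot X_\tau}.
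\]
By \eqref{speed}, $|\Gamma_i|+|\dot\Gamma_i|\le C\eta^{-2}\Phi/W$, uniformly in $i$. Lemma \ref{cov} now gives
\[
|\E[f\,(F-\bar F)]|\le\frac C{\eta^2Z}\int_0^\eta\Phi(\tau)\,\E\Big[(1+X_\tau)h_\tau(X_\tau)\frac NW\Big]d\tau .
\]
This inequality passes to the true $h$ when the smooth functions increase to it. Undoing the change of measure, and using $W(T_\tau^{-1}y)\ge W(y)/2$, we obtain
\[
|\E[f\,(F-\bar F)]|\le\frac C{\eta^2}\int_0^\eta\E_\mu\Big[\frac{1+X}{W}\,N(T_\tau^{-1}y)\Big]d\tau .
\]

Apply \eqref{avg} with $\zeta(x)=(1+x)^2h(x)$, $G=W^{-2}$ and $G^*=\frac94W^{-2}$. By \eqref{Z} and \eqref{neg}, $\E_\mu[(1+X)^2W^{-2}]\le C$. By \eqref{mom} and the contraction principle, $\E_\mu N(T_\tau^{-1}y)^2\le CD_J^2$. The Cauchy--Schwarz inequality and \eqref{move} give
\[
|\E_\mu(F-\bar F)|\le C\big(\eta D_\emptyset+D_J/\eta\big).
\]
Take $\eta=\frac12\sqrt{D_J/D_\emptyset}$, or let $\eta\to0$ if $D_J=0$. This proves \eqref{fine}.

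\subsection{Proof when $s<s_0$}
We first show that
\begin{equation}\label{slab}
\Prob(0<X<\eta)\le C\eta^{3/4}\qquad(0<\eta\le1).
\end{equation}
If all $a_i\ge-1/32$, or all $a_i\le1/32$, then Lemma \ref{flow} applied to $X$ or $-X$ bounds the density on $[-1/2,1/2]$. Otherwise two coefficients exceed $1/32$ in modulus. The characteristic function of $X$ at $z$ is then at most $C/(1+|z|)$ in modulus. By the Hausdorff--Young inequality, the density has $L^4$ norm at most $C$. In each case \eqref{slab} follows.

Recall that $Z\ge c$. Put $f=Z^{-1}h(X)\min(1,X/\eta)$. This differs from the density \eqref{density} by at most $C\one_{0<X<\eta}$. It satisfies the hypotheses of Lemma \ref{cov}, with $|R_i|\le C(1+\eta^{-1}\one_{0<X<\eta})$. The $L^3(\gamma)$ norms of $F-\bar F$ and $N$ are at most $Cm$ and $CD_J$ respectively. By \eqref{slab} and H\"older's inequality with exponents $3/2$ and $3$,
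\[
|\E_\mu(F-\bar F)|\le C\big(\eta^{1/2}m+\eta^{-1/2}D_J\big).
\]
Take $\eta=D_J/m$, or let $\eta\to0$ if $D_J=0$. \qed

\section{Calculations for the large box}
\subsection{Intensity: proof of Corollary \ref{box}}
Normalize the $L^2$ norm by the volume, so that the constant $1$ has norm $1$ in both norms. The eigenvalues are the numbers $S(k)$, and $m(\bar\varphi)^2\asymp\sigma_0^2L^{-d}$. Let $\psi_*$ be the Gaussian field with spectrum $S/(1-S)$ on $k\ne0$, and put $m_*=\E\|\psi_*\|$. Its pointwise variance is
\[
V_L=L^{-d}\sum_{k\ne0}\frac{S(k)}{1-S(k)}\asymp\begin{cases}L,&d=1,\\ \log L,&d=2,\\ 1,&d\ge3.\end{cases}
\]
In both norms $m_*^2\ge cV_L$. We claim that $\rho\to0$ if and only if $I/m_*^2\to\infty$.

By the contraction principle, $m(\delta\varphi)\le m_*$. When $u>q$, equation \eqref{saddle} reads
\[
I=L^{-d}\sum_kS(k)\sigma_k^2=\sigma_0^2L^{-d}+O(V_L).
\]
If $I/m_*^2\to\infty$, then eventually $u>q$, because $q=O(L^d)$. Hence $m(\bar\varphi)^2\asymp I$ and $\rho\to0$.

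Conversely, suppose that $\rho\to0$. A single mode with $|k_1|=2\pi/L$ gives $m(\delta\varphi)\ge\sigma_{k_1}L^{-d/2}/K$. Thus $\sigma_{k_1}/\sigma_0\to0$, which forces $1-\beta=o(L^{-2})$. For large $L$ it follows that $1-\beta S(k)\le2(1-S(k))$ for all $k\ne0$. Hence $m(\delta\varphi)\ge m_*/\sqrt2$. Since $\beta>0$, we have $I\ge\sigma_0^2L^{-d}$, and so $I/m_*^2\to\infty$. This proves the claim.

For the $L^2$ norm, $m_*^2\asymp V_L$. For the uniform norm, we use the increments
\[
\Delta(x)^2=\E\big(\psi_*(x)-\psi_*(0)\big)^2=\frac2{L^d}\sum_{k\ne0}\frac{S(k)}{1-S(k)}(1-\cos k\cdot x).
\]
If $d=1$, then $\Delta(x)^2\le K|x|$. Dudley's entropy bound \cite{LT} gives $m_*\le K\sqrt L$, so $m_*^2\asymp L$. If $d\ge2$, then $\Delta(x)^2\le K\min(|x|^2,V_L)$, and Dudley's bound gives $m_*^2\le KV_L\log L$.

For the matching lower bound, let $\sqrt L\le|x|_\infty\le L/2$ and $r\ge2\pi/\sqrt L$. The sum of $\cos k\cdot x$ over $|k|_\infty\le r$ is a product of Dirichlet kernels. Each has at least $\sqrt L$ terms, and one has modulus at most $\sqrt L/2$. Hence $\sum_{|k|_\infty\le r}(1-\cos k\cdot x)\ge(rL)^d/K$. For a small fixed $r_1$ and $0<|k|_\infty\le r_1$, we have $S/(1-S)\ge K^{-1}\int_{|k|_\infty}^{r_1}r^{-3}dr$. Therefore
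\[
\Delta(x)^2\ge\frac1K\int_{2\pi/\sqrt L}^{r_1}r^{d-3}\,dr\asymp V_L .
\]
Sudakov's inequality \cite{LT}, applied to a grid of $\lfloor\sqrt L\rfloor^d$ points, gives $m_*^2\ge V_L\log L/K$. Thus $m_*^2\asymp I_L$ in every case, and \eqref{iff} completes the proof. \qed

\subsection{Helicity: proof of Corollary \ref{hel}}
All sums run over the wave vectors with $S(|k|)>0$, of which there are $O(L^3)$. Write $\sigma_\pm^2=(1\mp\beta\lambda(|k|))^{-1}$, so that $1/2\le\sigma_-^2\le1$. Since $q=0$, equation \eqref{saddle} reads
\begin{equation}\label{helsaddle}
\sum_k\lambda(|k|)(\sigma_+^2-\sigma_-^2)=HL^3 .
\end{equation}
For the pair of fields $\nabla\times v-k_0v$ and $v$, we have $\rho^2\asymp\mathcal D/\mathcal E$, where
\[
\mathcal E=\sum_kS(|k|)(\sigma_+^2+\sigma_-^2),\qquad\mathcal D=\sum_kS(|k|)\big[(|k|-k_0)^2\sigma_+^2+(|k|+k_0)^2\sigma_-^2\big].
\]
The largest eigenvalue satisfies $\lambda_1\ge\lambda(k_0)-Kd_L^2$. Moreover $\sigma_+^2\le\lambda_1/(\lambda_1-\lambda(|k|))$, because $\beta<1/\lambda_1$. So there is a constant $K_1$ such that, for large $L$,
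\begin{equation}\label{far}
(|k|-k_0)^2\sigma_+^2\le K\qquad\text{whenever }\big||k|-k_0\big|>K_1d_L .
\end{equation}
In particular, $\sigma_+^2\le K$ for $|k|\le k_0/2$. For the other wave vectors, $S\le2\lambda/k_0$. By \eqref{helsaddle} and $H\ge1$, we get $\mathcal E\le KHL^3$. Since $\lambda\le KS$, equation \eqref{helsaddle} also gives $HL^3\le K\mathcal E$.

By \eqref{far}, $\mathcal D\le KL^3+K_1^2d_L^2\mathcal E$. The definition of $d_L$ gives $\mathcal D\ge d_L^2\mathcal E$. The modes of negative helicity with $|k|$ near $k_0$ give $\mathcal D\ge L^3/K$. Hence $\rho^2\asymp H^{-1}+d_L^2$, and \eqref{ratio} completes the proof. \qed

\end{document}
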